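\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}

\newcommand{\I}{\mathcal I}
\newcommand{\zero}{\mathbf 0}
\newcommand{\one}{\mathbf 1}
\newcommand{\blank}{\square}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{Controllability of Conjunctive Boolean Networks with Nine Moving Inputs is PSPACE-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Weiss, Margaliot and Even showed that when inputs are attached to fixed nodes of a conjunctive Boolean network with~$n$ state-variables, controllability can be tested in time~$O(n^2)$, and a controllable network can be steered in~$O(n)$ steps. We show that both results break down when the controller may relocate the inputs at every step. For every fixed~$s\geq 9$, deciding whether~$s$ moving inputs give controllability is PSPACE-complete, even for networks that are controllable with~$s+2$ fixed inputs. For every~$\varepsilon>0$ and every sufficiently large fixed~$s$, there are arbitrarily large networks that are controllable with~$s$ moving inputs but require~$2^{(1-\varepsilon)n}$ steps, whereas~$n$ steps suffice with one more input.
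\end{abstract}

\section{Introduction}
In a large network only a few nodes can be actuated at any one time. It is therefore useful to know how many inputs are needed for controllability. The answer depends on whether each input is tied to one node or may act on different nodes at different times.

For linear systems both versions are well understood. Consider~$x(k+1)=Ax(k)+u(k)$, with~$x(k)\in\mathbb R^n$. If all the vectors~$u(k)$ must be supported on a common set, then finding a smallest set that gives controllability is NP-hard~\cite{olshevsky}. If the support may change with~$k$, then the problem is easy. By a theorem of Joseph and Murthy~\cite{joseph}, $s\geq 1$ nonzero entries per step suffice if and only if~$s\geq n-\operatorname{rank}A$, and then every transfer can be made in~$n$ steps. See~\cite{survey} for a survey of sparse control.

Here we study the same question for a \emph{conjunctive Boolean network}~(CBN). This is a system~$X(k+1)=F(X(k))$ on~$\{0,1\}^n$ in which every~$F_i$ is the product~(AND) of a non-empty set of state-variables. Inputs are introduced by overwriting some of the updates:
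\begin{align}\label{eq:model}
X_i(k+1)&=U_i(k), & i&\in\I(k),\nonumber\\
X_i(k+1)&=F_i(X(k)), & i&\notin\I(k).
\end{align}

Weiss, Margaliot and Even~\cite{wme} treated \emph{fixed inputs}, that is,~$\I(k)\equiv\I$. They proved that a controllable network decomposes into shift registers. This gives an~$O(n^2)$-time test for controllability and control sequences of length~$O(n)$. They also proved that minimizing~$|\I|$ is NP-hard. For any fixed~$s$, however, their test decides in polynomial time whether~$s$ fixed inputs suffice, since all the sets of size~$s$ can be tried. Gao, Chen and Ba\c{s}ar~\cite{gao} also characterized the controlling sets of a~CBN. Later work bounds the number of fixed inputs under degree constraints~\cite{sun,fok}.

We say that a CBN is \emph{$s$-controllable}, or controllable with~$s$ \emph{moving inputs}, if for any two states~$a,b$ one can choose sets~$\I(k)$ of size at most~$s$ and values~$U_i(k)$ that take~\eqref{eq:model} from~$a$ to~$b$ in finitely many steps. Both the sets and the values may depend on~$a$ and~$b$.

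\begin{problem}\label{prob:moving}
Given a CBN, determine whether it is $s$-controllable.
\end{problem}

\begin{example}
Let~$F_i(X)=X_i$ for~$i=1,\dots,n$. A state-variable with no input never changes, so~$n$ fixed inputs are needed. A single moving input suffices, as it can set the state-variables one after the other.
\end{example}

Thus, moving the inputs can improve greatly on the optimum studied in~\cite{wme}. A similar observation motivates the sequential reprogramming of gene networks~\cite{mandon}. For general Boolean networks, a sequential control problem of this kind is known to be PSPACE-complete~\cite{alhazov}. There the update functions can simulate a machine even without inputs, so that result says nothing about~CBNs.

The closest earlier work for conjunctive dynamics concerns a pursuit game. Steering a~CBN from the all-zeros state to the all-ones state amounts to catching an invisible robber, who must follow an arc of a digraph at every step, by inspecting~$s$ vertices per step. On undirected graphs this is the hunters and rabbit game~\cite{abramovskaya}. Ben-Ameur and Maddaloni studied it on digraphs and proved NP-hardness~\cite{benameur1,benameur2}, which is the strongest hardness result for the game that we know of. This does not settle Problem~\ref{prob:moving}, because $s$-controllability also requires that \emph{every} state be reachable. In particular, every state must be within Hamming distance~$s$ of the image of~$F$. For constant~$s$ this rules out reductions that spend a few redundant nodes on each gate or clause.

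We prove the following.
\begin{enumerate}
\item For every fixed~$s\geq9$, Problem~\ref{prob:moving} is PSPACE-complete. This holds even for CBNs whose minimal number of fixed inputs is~$s+2$ (Thm.~\ref{thm:pspace}).
\item For every~$\varepsilon>0$ and every sufficiently large fixed~$s$, there are arbitrarily large $s$-controllable CBNs in which some transfer requires~$2^{(1-\varepsilon)n}$ steps. In the same networks,~$s+1$ moving inputs make every transfer in at most~$n$ steps (Thm.~\ref{thm:time}).
\end{enumerate}
A shortest transfer never repeats a state, so it has fewer than~$2^n$ steps. The exponent in the second result is therefore optimal up to~$\varepsilon$. Comparing with the linear case, moving the inputs turns an NP-hard problem into a rank computation for linear systems, and into a PSPACE-complete problem for~CBNs.

Section~\ref{sec:prelim} collects the notation and the known results that we use. Section~\ref{sec:main} gives a construction and derives both theorems from it, and Section~\ref{sec:conc} lists some open questions.

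\section{Preliminaries}\label{sec:prelim}
The \emph{dependency graph} of a CBN has a node for each state-variable, and an arc~$i\to j$ when~$X_i$ is a factor of~$F_j$. We use the same symbol for a node and for its state-variable. The all-zeros and all-ones states are denoted by~$\zero$ and~$\one$.

In a sequence of states~$X(0),\dots,X(N)$, a node is \emph{overwritten at time~$k$} if its values in~$X(k)$ and in~$F(X(k-1))$ differ. The sequence is an \emph{$s$-trajectory} with~$N$ steps if at most~$s$ nodes are overwritten at each time~$k\geq1$. Thus, a CBN is $s$-controllable if and only if there is an $s$-trajectory from every state to every state.

The criterion for fixed inputs can be stated as follows.

\begin{theorem}[Weiss, Margaliot and Even~\cite{wme}]\label{thm:wme}
Fix a set of nodes~$\I$, and delete from the dependency graph all the arcs that enter~$\I$. System~\eqref{eq:model} with~$\I(k)\equiv\I$ is controllable if and only if the remaining graph is acyclic, and in this graph every node outside~$\I$ has an in-neighbor of out-degree one.
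\end{theorem}

Our reduction starts from the next problem.

\begin{problem}[Succinct reachability]\label{prob:reach}
Given a 3-CNF formula~$\Phi(x,\xi,x')$, with~$x,x'\in\{0,1\}^\ell$ and auxiliary variables~$\xi$, and given~$a,b\in\{0,1\}^\ell$, is there a \emph{$\Phi$-path} from~$a$ to~$b$? This means a sequence~$a=x^0,x^1,\dots,x^\kappa=b$, $\kappa\geq0$, such that~$\Phi(x^{j},\cdot,x^{j+1})$ is satisfiable for every~$j<\kappa$.
\end{problem}

It is standard that Problem~\ref{prob:reach} is PSPACE-hard. One lets~$x$ encode a configuration of a polynomial-space Turing machine with a unique accepting configuration, and lets~$\Phi$ describe, gate by gate, a circuit that computes one step of the machine. We also use Savitch's theorem~\cite{savitch}, which implies that nondeterministic polynomial space equals~PSPACE.

\section{Main Results}\label{sec:main}
\subsection{A Network that Checks a Word}
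We first construct a CBN that can be steered from~$\zero$ to~$\one$ only by spelling out a word that obeys prescribed rules.

Fix integers~$1\leq q\leq m$ and~$L\geq2$. An \emph{alphabet} consists of a \emph{blank}~$\blank$ and of some $q$-element subsets of~$\{1,\dots,m\}$, called \emph{letters}. A \emph{pattern} is a partial map~$\pi$ from the \emph{offsets}~$\{0,\dots,L\}$ to the alphabet that is defined at~$0$. It \emph{matches} a word~$w_1\dots w_T$ at position~$t$ if~$t-\tau\geq1$ and~$w_{t-\tau}=\pi(\tau)$ for every~$\tau$ in its domain.

A \emph{pattern system} consists of~$r$ patterns called \emph{rules} and one more pattern called the \emph{goal}. We require that:
\begin{itemize}
\item every rule has a letter at offset~$0$, and the goal has a blank at offset~$0$;
\item any two rules have different symbols at some offset where both are defined.
\end{itemize}
Thus, at most one rule matches at any position. A \emph{solution} is a word in which a rule matches at every position that holds a letter, and the goal matches at the last position.

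Given a pattern system and an integer
\begin{equation}\label{eq:s}
s\geq q(r+1)+2m+2,
\end{equation}
we define a CBN with three kinds of nodes.
\begin{itemize}
\item The \emph{keys} are~$\omega,y_1,\dots,y_q,p_1,\dots,p_m$. We also write~$p_0$ for~$y_1$. The~$q+2$ keys $\omega,y_1,\dots,y_q,p_1$ form the \emph{core}.
\item The \emph{cells} are~$z_{i,\tau}$, with~$0\leq i\leq m$ and~$1\leq\tau\leq L$.
\item There are~$s-1$ \emph{alarms}. Of these,~$q$ are \emph{storage alarms}. Another~$qr+1$ are \emph{pattern alarms}:~$q$ for each rule and one for the goal. The remaining~$f:=s-2-q(r+1)$ are \emph{spare alarms}. By~\eqref{eq:s},~$f\geq2m$.
\end{itemize}
The number of nodes is
\begin{equation}\label{eq:n}
n=s+q+m+(m+1)L.
\end{equation}

Each symbol~$\sigma$ has a set of~$q$ keys~$K(\sigma)$ and a set of tracks~$\tr(\sigma)$. For a letter,~$K(\sigma):=\{p_i:i\in\sigma\}$ and~$\tr(\sigma):=\sigma$. For the blank,~$K(\blank):=\{y_1,\dots,y_q\}$ and~$\tr(\blank):=\{0\}$. Note that each of the inclusions~$K(\sigma)\subseteq K(\sigma')$ and~$\tr(\sigma)\subseteq\tr(\sigma')$ forces~$\sigma=\sigma'$. For a pattern~$\pi$, let
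\[
M_\pi:=\omega\prod_{u\in K(\pi(0))}u\;\prod_{\tau}\;\prod_{i\in\tr(\pi(\tau))}z_{i,\tau},
\]
where~$\tau$ runs over the positive offsets in the domain of~$\pi$. Let~$A$ be the product of all the alarms, and~$C$ the product of the core keys. The update functions are:
\begin{equation}\label{eq:net}
\begin{array}{l|l}
\text{node}&\text{update function}\\ \hline
\text{a key or a spare alarm}&A\,C\\
z_{i,1}&A\,\omega\,p_i\\
z_{i,\tau},\ \tau\geq2&A\,\omega\,z_{i,\tau-1}\\
\text{the $j$th storage alarm}&A\,y_j\\
\text{a pattern alarm of }\pi&A\,M_\pi
\end{array}
\end{equation}

Define the \emph{credit}~$e(X)$ of a state~$X$ as the number of alarms that equal one in~$F(X)$. To have all the alarms equal to one at time~$k$, exactly~$s-1-e(X(k-1))$ of them must be overwritten. This leaves
\begin{equation}\label{eq:budget}
e(X(k-1))+1
\end{equation}
inputs for the other nodes.

The idea of the construction is as follows. A zero at any alarm erases the whole state, so the controller has to work within the budget~\eqref{eq:budget}. It can build up a credit of~$q$ using the~$y_j$, but only while it leaves~$\omega$ at zero, which erases the cells. To keep both the cells and the credit, it must spend its whole budget on~$\omega$ and on a symbol that the rules allow. Only the goal provides the additional input needed to set the entire core to one.

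We say that a sequence of states \emph{spells}~$w_1\dots w_T$ after time~$k_0$ if~$\omega(k_0)=0$ and the following holds for~$t=1,\dots,T$. At time~$k_0+t$ all the alarms equal one, and the overwritten nodes other than alarms are exactly those in~$\{\omega\}\cup K(w_t)$.

\begin{lemma}\label{lem:spell}
If a sequence spells~$w_1\dots w_T$ after time~$k_0$, then for~$t=1,\dots,T$,
\[
e(X(k_0+t))=\begin{cases}
q+1,&\text{if the goal matches at }t,\\
0,&\text{if $w_t$ is a letter and no rule matches at }t,\\
q,&\text{otherwise.}
\end{cases}
\]
\end{lemma}

{\sl Proof of Lemma~\ref{lem:spell}.}
Since~$\omega(k_0)=0$, all the keys and cells are zero in~$F(X(k_0))$. A set of~$q+1$ keys cannot contain the core. By induction, the keys that equal one at time~$k_0+t$ are therefore exactly those in~$\{\omega\}\cup K(w_t)$, and~$C=0$. No cell is overwritten, so~$z_{i,\tau}(k_0+t)=1$ if and only if~$t-\tau\geq1$ and~$i\in\tr(w_{t-\tau})$. Hence,~$M_\pi=1$ at time~$k_0+t$ if and only if~$\pi$ matches at~$t$.

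The spare alarms contribute no credit. If~$w_t=\blank$ then the storage alarms contribute~$q$, the rules contribute nothing, and the goal contributes one if it matches. If~$w_t$ is a letter then only the rules can contribute, and at most one of them matches.~\IEEEQED

\begin{proposition}\label{prop:gadget}
The CBN~\eqref{eq:net} has the following properties.
\begin{enumerate}[(a)]
\item If the pattern system has a solution then the CBN is $s$-controllable.
\item If there is an $s$-trajectory with~$N$ steps from~$\zero$ to~$\one$, then the pattern system has a solution of length at most~$N$.
\item With~$s+1$ moving inputs, every state can be steered to every state in at most~$n$ steps.
\item The CBN is controllable with~$s+q+m$ fixed inputs. If~$q=m=1$ then this number is minimal.
\end{enumerate}
\end{proposition}

{\sl Proof of Prop.~\ref{prop:gadget}.}
(a) We first steer an arbitrary state to~$\one$. In the first step set an alarm to zero, so that the next update gives~$\zero$. From then on keep all the alarms at one. For~$j=1,\dots,q$ in turn, use one step to set~$y_1,\dots,y_j$ to one. The credit before this step is~$j-1$, so~\eqref{eq:budget} allows it. Now~$\omega=0$ and the credit is~$q$.

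Next, spell a solution. By Lemma~\ref{lem:spell}, the credit remains at least~$q$, so this is possible, and the final credit is~$q+1$. In the following step, set the~$q+2$ core keys to one. From now on overwrite only alarms. After one step all the keys equal one, and after~$L$ more steps the state is~$\one$.

It remains to steer~$X(0)=\one$ to an arbitrary state~$b$. This takes~$L$ steps. At each time~$k=1,\dots,L-1$, set the pattern alarms to one, and set each~$z_{i,1}$ to the value that~$b$ assigns to~$z_{i,L-k+1}$. The keys and the other alarms remain one without being overwritten. At time~$L-1$ we have the option of also setting the~$q+m$ keys other than~$\omega$ to zero. Even then, the number of inputs used is at most
\[
(qr+1)+(m+1)+(q+m)\leq s.
\]
In either case,~$F(X(L-1))$ agrees with~$b$ on all the cells~$z_{i,\tau}$ with~$\tau\geq2$.

Let~$W$ consist of the keys, the cells~$z_{i,1}$, the storage alarms and the spare alarms. Then~$|W|=2q+2m+2+f$. On~$W$, the vector~$F(X(L-1))$ is identically zero if the option is used, and identically one if it is not. For one of these two choices it differs from~$b$ in at most
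\[
|W|/2=q+m+1+f/2\leq q+1+f
\]
nodes of~$W$. Overwriting these nodes and the pattern alarms takes at most~$(q+1+f)+(qr+1)=s$ inputs, and gives~$X(L)=b$.

(b) If some alarm is zero in~$X(k)$ then~$F(X(k))=\zero=F(\zero)$. We may thus restart the trajectory from~$\zero$ at the last such time, and assume that all the alarms equal one at times~$1,\dots,N$. Write~$e_k:=e(X(k))$, and let~$J_k$ be the set of nodes other than alarms that are overwritten at time~$k$. By~\eqref{eq:budget},~$|J_k|\leq e_{k-1}+1$.

Since~$e_0=0$ and~$e_N=s-1>q$, there is a first time~$k_1\geq1$ with~$e_{k_1}>q$. For~$1\leq k\leq k_1$ we have~$|J_k|\leq q+1$. The core has~$q+2$ keys, so induction shows that~$C=0$ at times~$0,\dots,k_1$. Consequently, for~$1\leq k\leq k_1$ every key that equals one at time~$k$ lies in~$J_k$, and the spare alarms do not contribute to~$e_k$.

We claim that if~$1\leq k\leq k_1$, $\omega(k)=1$ and~$e_k\geq q$, then
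\begin{equation}\label{eq:tight}
J_k=\{\omega\}\cup K(\sigma)\text{ for some symbol }\sigma,\qquad\text{and}\qquad e_{k-1}=q.
\end{equation}
Indeed, if~$M_\pi=1$ at time~$k$ for some pattern~$\pi$ of the system, then~$J_k\supseteq\{\omega\}\cup K(\pi(0))$. Otherwise all~$q$ storage alarms contribute to~$e_k$, and~$J_k\supseteq\{\omega\}\cup K(\blank)$. In both cases
\[
q+1\leq|J_k|\leq e_{k-1}+1\leq q+1,
\]
which proves~\eqref{eq:tight}.

As~$e_{k_1}>q$, some pattern alarm contributes to~$e_{k_1}$, and so~$\omega(k_1)=1$. Let~$k_0$ be the last time before~$k_1$ with~$\omega(k_0)=0$. Applying~\eqref{eq:tight} successively for~$k=k_1,k_1-1,\dots,k_0+1$ shows that the trajectory spells a word of length~$k_1-k_0$ after time~$k_0$. The credit is at least~$q$ at all its positions, and exceeds~$q$ at the last one. By Lemma~\ref{lem:spell}, this word is a solution.

(c) Follow the proof of~(a) until the credit is~$q$. With the additional input the core can be set to one in the next step, without spelling any word. Then continue as in~(a). The total number of steps is~$1+q+1+(L+1)+L$, and this is at most~$n$ by~\eqref{eq:n}.

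(d) Let~$\I$ consist of the alarms and the keys. After the arcs entering~$\I$ are deleted the graph is acyclic. Also,~$z_{i,1}$ is the only out-neighbor of~$p_i$, and for~$\tau\geq2$ the cell~$z_{i,\tau}$ is the only out-neighbor of~$z_{i,\tau-1}$. Controllability follows from Thm.~\ref{thm:wme}. If~$q=m=1$ then every key is in the core. All the nodes of~$\I$ then have self-loops, so each of them needs an input.~\IEEEQED

\subsection{Complexity Analysis}
By~\eqref{eq:s}, the number of inputs grows with the number of rules, but not with their lengths. We can therefore encode an entire instance in the offsets of a few long rules. One letter and four rules are enough.

\begin{theorem}\label{thm:pspace}
For every fixed~$s\geq9$, Problem~\ref{prob:moving} is PSPACE-complete. It is PSPACE-hard even for CBNs that are $(s+1)$-controllable and whose minimal number of fixed inputs is~$s+2$.
\end{theorem}

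The proof borrows two known ideas. One is to express a long computation by periodically repeated constraints, as in Orlin~\cite{orlin}. The other is to embed constraints in a translation-invariant structure by using integers with distinct differences, as was done for circulant graphs in~\cite{codenotti}.

{\sl Proof of Thm.~\ref{thm:pspace}.}
An $s$-trajectory between two given states can be guessed one state at a time. By Savitch's theorem its existence can be decided in polynomial space, and this space can be reused for all pairs of states. Thus, the problem is in~PSPACE.

To prove hardness, consider an instance~$(\Phi,a,b)$ of Problem~\ref{prob:reach}. By repeating literals, we may assume that each clause has exactly three of them. We first translate the instance into conditions on a sequence of integer vectors~$v(0),\dots,v(T)$, and refer to the argument~$t$ as the \emph{round}. The vectors have the following coordinates, each with an intended range:
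\begin{itemize}
\item two \emph{anchors}~$o,o'$, with range~$\{0\}$;
\item a coordinate for each entry of~$x$, one for each entry of~$\xi$, a coordinate~$\alpha$, and a \emph{partner}~$\bar u$ for each such coordinate~$u$, all with range~$\{0,1\}$;
\item two \emph{selectors} for each clause, with range~$\{0,1,2\}$.
\end{itemize}
For a literal~$\lambda$ of~$\Phi$, define~$\lambda[t]$ as follows. For the positive literals~$x_i$, $\xi_i$ and~$x_i'$ it is~$x_i(t-1)$, $\xi_i(t)$ and~$x_i(t+1)$, respectively. For a negative literal we take the partner coordinate in the same round. We write~$\bar\lambda$ for the negation of~$\lambda$.

Each of the following inequalities is imposed for every~$t$ for which the rounds that it mentions lie in~$\{0,\dots,T\}$. First, for each coordinate~$u\neq o$, with range~$\{0,\dots,\rho\}$,
\begin{equation}\label{eq:c1}
o(t+1)-o'(t)\neq\pm1,\qquad u(t+1)-o(t)\notin\{-1,\rho+1\}.
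\end{equation}
Second, for each coordinate~$u$ with a partner,
\begin{equation}\label{eq:c2}
u(t)-\bar u(t)\neq0,\qquad \alpha(t+1)-\bar\alpha(t)\neq\pm1.
\end{equation}
Third, for each clause~$\lambda_1\vee\lambda_2\vee\lambda_3$, with selectors~$c,c'$,
\begin{gather}
c(t)-\alpha(t)\neq0,\qquad c(t)-c'(t)\neq1,\nonumber\\
c(t)-\bar\lambda_1[t]\neq-1,\qquad c'(t)-\bar\lambda_2[t]\neq-1,\qquad c'(t)-\lambda_3[t]\neq2.\label{eq:c3}
\end{gather}

For~$d\in\{0,1\}^\ell$, let~$v^d$ be the vector with~$x=d$, $\xi=0$, $\alpha=0$, $\bar u=1-u$ for all partners, both anchors zero, and all selectors one. It satisfies all the inequalities that involve a single round. A \emph{run} is a sequence with~$v(0)=v^a$ and~$v(T)=v^b$ that satisfies \eqref{eq:c1}--\eqref{eq:c3}, and in which every coordinate changes by at most one between consecutive rounds.

\begin{lemma}\label{lem:run}
There is a run with last round~$T$ if and only if~$T=2\kappa$ and there is a $\Phi$-path~$x^0,\dots,x^\kappa$ from~$a$ to~$b$.
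\end{lemma}

{\sl Proof of Lemma~\ref{lem:run}.}
Consider a run. As the coordinates change by at most one, induction and~\eqref{eq:c1} show that they all stay in their ranges. By~\eqref{eq:c2}, partners are complementary and~$\alpha$ alternates, so~$T$ is even. Fix an odd round~$t$ and a clause. Since~$\alpha(t)=1$, \eqref{eq:c3} gives~$c(t)\in\{0,2\}$. If~$c(t)=0$ then~$\lambda_1[t]=1$. If~$c(t)=2$ then either~$c'(t)=0$, which gives~$\lambda_2[t]=1$, or~$c'(t)=2$, which gives~$\lambda_3[t]=1$. Hence,~$\Phi(x(t-1),\xi(t),x(t+1))$ holds, and~$x(0),x(2),\dots,x(T)$ is a $\Phi$-path.

Conversely, given a $\Phi$-path, let~$v(2j):=v^{x^j}$. In round~$2j+1$ let the anchors and~$x$ be zero, let~$\alpha=1$, let~$\xi$ satisfy~$\Phi(x^j,\xi,x^{j+1})$, and let partners be complementary. For each clause choose a true literal, and set~$(c,c')$ to~$(0,1)$, $(2,0)$ or~$(2,2)$ according as this literal is~$\lambda_1$, $\lambda_2$ or~$\lambda_3$. Direct substitution verifies \eqref{eq:c1}--\eqref{eq:c3}. The selectors equal one in all even rounds, so no coordinate changes by more than one.~\IEEEQED

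Next we lay out a run along the integers. Number the coordinates~$0,\dots,\nu-1$, starting with~$o$. After shifting~$t$ and changing signs if needed, every condition above is a conjunction of inequalities of the form
\begin{equation}\label{eq:form}
v_j(t+h)-v_i(t)\neq\delta,
\end{equation}
where~$|\delta|\leq3$, and either~$h=1$ and~$i\neq j$, or~$h=0$ and~$i<j$. Define
\[
g_i:=10(i+2\nu i^2),\qquad G:=g_{\nu-1},\qquad P:=2G+10.
\]
These numbers have the following \emph{uniqueness property}. Suppose that
\[
hP+g_j-g_i+\delta=h'P+g_{j'}-g_{i'}+\delta'
\]
for integers~$h,h',\delta,\delta'$ with~$|\delta|,|\delta'|\leq3$. Then~$\delta=\delta'$, $h=h'$, and either~$(i,j)=(i',j')$, or~$i=j$ and~$i'=j'$. To see this, reduce modulo~$10$ to get~$\delta=\delta'$, and use~$P>2G$ to get~$h=h'$. Dividing by~$10$ and reducing modulo~$2\nu$ gives~$j-i=j'-i'$. Then~$j^2-i^2=j'^2-i'^2$, so~$j+i=j'+i'$ unless~$j=i$.

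Let~$D$ be the set of the numbers~$hP+g_j-g_i+\delta$, taken over all the inequalities~\eqref{eq:form}. Its elements lie in~$\{1,\dots,2P\}$, and none of them is~$P-1$, $P$ or~$P+1$. Let
\[
\Delta:=\{g_j-g_i+v^b_j-v^b_i:\ i<j\}\subseteq\{1,\dots,G+2\}.
\]
Define a pattern system with~$q=m=1$, a single letter~$\bullet$, and~$L=2P$, as follows.
\begin{itemize}
\item For each~$\eta\in\{-1,0,1\}$ there is a \emph{jump rule}~$\pi_\eta$. It has~$\bullet$ at the offsets~$0$ and~$P+\eta$. It has blanks at the other two offsets in~$\{P-1,P,P+1\}$, and at all the offsets in~$D$.
\item The \emph{stop rule} has~$\bullet$ at offset~$0$, and blanks at all the offsets in~$\{1,\dots,P+1\}\setminus\Delta$.
\item The goal has a blank at offset~$0$, and~$\bullet$ at the offsets~$1+g_i+v^a_i$, $i=0,\dots,\nu-1$.
\end{itemize}
Any two of the four rules disagree at one of the offsets~$P-1,P,P+1$, as required.

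\begin{lemma}\label{lem:marks}
This pattern system has a solution if and only if there is a run. A solution of length~$N$ yields a run with~$T\leq N$.
\end{lemma}

{\sl Proof of Lemma~\ref{lem:marks}.}
We read a word of length~$N$ backwards, and describe it by its set of \emph{marks}~$\{N-1-t: w_t=\bullet\}$. For a rule applied at the mark~$\mu$, the offset~$\tau$ then refers to the integer~$\mu+\tau$. The goal requires that the last symbol be a blank and that all the numbers~$g_i+v_i^a$ be marks.

Given a run, take as marks the numbers
\begin{equation}\label{eq:marks}
\mu_i(t):=tP+g_i+v_i(t),\qquad 0\leq i<\nu,\quad 0\leq t\leq T.
\end{equation}
They are non-negative, so the last symbol is a blank and the goal matches. Choose~$N$ so large that the word starts with~$L$ blanks. We have
\[
\mu_j(t+h)-\mu_i(t)=hP+g_j-g_i+\bigl(v_j(t+h)-v_i(t)\bigr),
\]
and the last term has absolute value at most~$2$. By the uniqueness property, this difference belongs to~$D$ only if an inequality~\eqref{eq:form} is violated. Likewise, it belongs to~$\{P-1,P,P+1\}$ only if~$h=1$ and~$j=i$. Thus, for~$t<T$ the rule~$\pi_\eta$ with~$\eta=v_i(t+1)-v_i(t)$ matches at~$\mu_i(t)$. The marks larger than~$\mu_i(T)$ are the~$\mu_j(T)$ with~$j>i$. Their distances from~$\mu_i(T)$ lie in~$\Delta$, so the stop rule matches at~$\mu_i(T)$. Hence, the word is a solution.

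Conversely, consider a solution. Let~$v(0):=v^a$, so that the numbers~$\mu_i(0)$ in~\eqref{eq:marks} are marks. Whenever~$\pi_\eta$ matches at~$\mu_i(t)$, define~$v_i(t+1):=v_i(t)+\eta$. Then~$\mu_i(t+1)$ is a larger mark. There are at most~$N$ marks, so there is a first round~$T\leq N$ in which the stop rule matches at some~$\mu_i(T)$. The vectors~$v(0),\dots,v(T)$ are all defined. For~$t<T$, a jump rule matches at every~$\mu_i(t)$ and excludes marks at the distances in~$D$. Therefore~\eqref{eq:form} holds for all~$t<T$. In particular~\eqref{eq:c1} holds, so all the coordinates stay in their ranges up to and including round~$T$.

We claim that the stop rule matches at~$\mu_0(T)=TP$. Otherwise it matches at some~$\mu_i(T)$ with~$i>0$, and~$(T+1)P+\eta$ is a mark for some~$\eta\in\{-1,0,1\}$. The distance from~$\mu_i(T)$ to this mark lies between~$P-G-3=G+7$ and~$P+1$. It is thus not in~$\Delta$, and this contradicts the stop rule.

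It follows that~$g_j+v_j(T)\in\Delta$ for every~$j>0$. The uniqueness property gives~$v_j(T)=v_j^b$, so~$v(T)=v^b$. The inequalities within round~$T$ then hold as well, and we have a run.~\IEEEQED

We can now complete the proof. For~$q=m=1$ and~$r=4$, condition~\eqref{eq:s} reads~$s\geq9$. The CBN~\eqref{eq:net} has~$n=s+2+4P=O(\nu^3)$ nodes, and can be built in polynomial time. By Lemmas~\ref{lem:run} and~\ref{lem:marks} and parts~(a) and~(b) of Prop.~\ref{prop:gadget}, it is $s$-controllable if and only if there is a $\Phi$-path from~$a$ to~$b$. Parts~(c) and~(d) give the additional properties stated in Thm.~\ref{thm:pspace}.~\IEEEQED

The proof also shows that, for fixed~$s\geq9$, it is PSPACE-complete to decide whether~$\zero$ can be steered to~$\one$. Since~$F$ is monotone, writing zeros never helps in this task. The nodes that equal zero are then the possible positions of the robber in the game described in the Introduction. Thus, deciding the winner of that game on digraphs with self-loops is PSPACE-complete for every fixed~$s\geq9$.

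\subsection{The Length of Control Sequences}
We now turn from testing to synthesis. Larger alphabets allow the cells to store almost one bit each, and this yields nearly the longest transfers that a system with~$2^n$ states can have.

\begin{theorem}\label{thm:time}
For every~$\varepsilon>0$ there is an integer~$s_\varepsilon$ with the following property. For every~$s\geq s_\varepsilon$ there are $s$-controllable CBNs, with an arbitrarily large number~$n$ of state-variables, in which every $s$-trajectory from~$\zero$ to~$\one$ has at least~$2^{(1-\varepsilon)n}$ steps. These CBNs are controllable with at most~$2s$ fixed inputs, and~$s+1$ moving inputs steer them between any two states in at most~$n$ steps.
\end{theorem}

{\sl Proof of Thm.~\ref{thm:time}.}
For~$q\geq2$, let~$m:=2q$ and~$B:=\frac12\binom{2q}{q}-1$. Then~$B\geq2$ is an integer, and~$\log_2B=2q-O(\log q)$. Fix~$q$ so that
\begin{equation}\label{eq:q}
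\log_2B>(1-\varepsilon)(2q+1).
\end{equation}
There are~$2B+2$ subsets of size~$q$ in~$\{1,\dots,m\}$. We name them~$\#$, $\ast$, and~$(d,c)$, with~$0\leq d<B$ and~$c\in\{0,1\}$. The letter~$(d,c)$ is called a \emph{digit}, with \emph{value}~$d$ and \emph{carry}~$c$. The letter~$\#$ has carry one, and the letter~$\ast$ has value zero. For~$L\geq2$, take the rules that allow the following:
\begin{itemize}
\item $w_t=\ast$, if~$w_{t-1}\in\{\blank,\ast\}$;
\item $w_t=\#$, if~$w_{t-L}\in\{\blank,\#\}$;
\item $w_t=(d,c)$, if~$w_{t-1}$ is~$\#$ or a digit and has carry~$c'$, $w_{t-L}$ is~$\ast$ or a digit and has value~$d'$, and~$d'+c'=d+Bc$.
\end{itemize}
Each choice of the earlier symbols gives one rule, so~$r=4+(2B+1)^2$. Two rules with the same letter at offset~$0$ have the same domain, and hence disagree at some offset. The goal requires the word to end with~$\#\,(B-1,0)^{L-1}\,\blank$, where the exponent denotes repetition.

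A \emph{block} is a letter~$\#$ followed by~$L-1$ digits. Its value is the number that these digits represent in base~$B$, with the least significant digit first. The rules for digits add one to the number represented~$L$ positions earlier. So we obtain a solution by writing~$\blank\,\ast^{L-1}$, then blocks with the values~$1,2,\dots,B^{L-1}-1$ and the appropriate carries, and then a blank.

Now consider any solution, and a block in it with value~$V\geq2$. A rule matches at each position of this block. Hence, the preceding~$L$ symbols exist, the first of them is~$\blank$ or~$\#$, and each of the others is~$\ast$ or a digit. The letter~$\ast$ can follow only~$\blank$ or~$\ast$, and a digit can follow only~$\#$ or a digit. These~$L$ symbols therefore form either a block or the word~$\blank\,\ast^{L-1}$, to which we assign the value zero. Their value~$V'$ satisfies~$V\equiv V'+1\pmod{B^{L-1}}$. Thus~$V'=V-1\geq1$, and they form a block.

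The goal forces a block with value~$B^{L-1}-1$. By the previous paragraph, every solution contains blocks with all the values~$1,\dots,B^{L-1}-1$, so its length is at least~$B^{L-1}$.

Let~$s_\varepsilon:=q(r+1)+4q+2$, which does not depend on~$L$, and fix~$s\geq s_\varepsilon$. The CBN~\eqref{eq:net} has~$n=(2q+1)L+s+3q$ nodes. By parts~(a) and~(b) of Prop.~\ref{prop:gadget}, it is $s$-controllable, and every $s$-trajectory from~$\zero$ to~$\one$ has at least~$B^{L-1}$ steps. By~\eqref{eq:q}, this exceeds~$2^{(1-\varepsilon)n}$ for all sufficiently large~$L$. The remaining assertions follow from parts~(c) and~(d), as~$s+3q\leq2s$.~\IEEEQED

\begin{example}
Take~$q=2$, so that~$B=2$, and take~$L=3$. The solution described in the proof is
\[
\blank\,\ast\,\ast\quad\#\,(1,0)\,(0,0)\quad\#\,(0,1)\,(1,0)\quad\#\,(1,0)\,(1,0)\quad\blank .
\]
Its blocks have the values~$1,2,3$. Increasing~$L$ by one adds five cells to the network and leaves the number of inputs unchanged, but it more than doubles the number of blocks that the controller must spell.
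\end{example}

A weaker lower bound holds already for every fixed~$s\geq9$. Apply the reduction in Thm.~\ref{thm:pspace} to a formula of size~$O(\ell)$ that expresses~$x'=x+1$ in binary, with~$a=0$ and~$b=2^\ell-1$. The resulting CBN is $s$-controllable and has~$n=O(\ell^3)$ nodes. By Prop.~\ref{prop:gadget}(b) and Lemmas~\ref{lem:run} and~\ref{lem:marks}, steering it from~$\zero$ to~$\one$ takes at least~$2^\ell=2^{\Omega(n^{1/3})}$ steps.

\section{Conclusions}\label{sec:conc}
The efficient test and the short control sequences of~\cite{wme} depend on the inputs staying in place. With nine moving inputs there is no polynomial-time test unless~$\mathrm{P}=\mathrm{PSPACE}$, and, unconditionally, there is no polynomial bound on the number of steps. With a sufficiently large constant number of moving inputs, the number of steps can reach~$2^{(1-\varepsilon)n}$.

The hard networks are very simple from the viewpoint of fixed inputs. Those in Thm.~\ref{thm:pspace} become two shift registers once~$s+2$ nodes are controlled. The difficulty arises because an input that is spent on one node is unavailable at another. This allows a controller with a tight budget to supply the OR operation that a~CBN lacks.

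Our results leave open the complexity of Problem~\ref{prob:moving} for~$1\leq s\leq8$, and the case of a single moving input seems particularly interesting. The construction also relies on a few nodes that affect the entire network, and on relocating inputs at every step. It is natural to ask whether the problem becomes tractable when the dependency graph has bounded degree, or when an input must stay at a node for a long time before it moves.

\end{document}
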